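# The Price of Majority: Welfare Guarantees for Weakly Coupled Wireless Systems without the Optimality Assumption

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a weakly coupled system, agents fix their arms one after another, each taking an arm that is best in a majority of the environments the remaining agents can create. Existing work assumes that the resulting collective arm is optimal. We drop this assumption and ask what the majorities guarantee by themselves. Suppose that rewards are aligned with a coverage welfare function, such as uplink sum capacity, and that each chosen arm wins a share $\alpha$ of the environments under a common test distribution. We prove that the worst-case ratio of optimal to achieved welfare is exactly $2+(1+\sqrt{1-\alpha^2})/\alpha$. For a simple majority this is $4+\sqrt3$, with no dependence on the number of agents or arms. We also prove a constant bound for all monotone submodular welfare functions, and show that testing against independent arm choices is strictly safer than rotating through arms in lockstep. The bounds turn observed vote counts into a certificate of approximate optimality.

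**CCS CONCEPTS:** • Networks → Network resources allocation; • Theory of computation → Approximation algorithms analysis.

**KEYWORDS:** Wireless Networks, Majority Condition, Submodular Welfare, Bandit Algorithms

## 1 INTRODUCTION

When $m$ transmitters each choose among $k$ channels, beams or power profiles, there are $k^m$ collective choices, far too many to try. Song, de Veciana and Shakkottai [12] avoid this search in *weakly coupled* systems. Agent 1 finds its best arm in each of several environments, i.e., choices of the other agents, and keeps the arm that wins most often. Agent 2 does the same with Agent 1 fixed, and so on. Only local rewards are used.

Their majority condition has two clauses. The first says that each of these votes has a majority winner, which the agents can check by sampling. The second says that the winners together form the optimal collective arm. In general this cannot be checked without the exhaustive search that the method is meant to avoid. The authors suggest that in collision-avoidance settings the outcome remains acceptable when the condition fails [12, Section 2.2], but give no bound. This leads to our question: *how much welfare does the first clause guarantee without the second?*

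For arbitrary rewards it guarantees nothing. Even with diminishing returns there is reason for doubt, because a vote ignores the size of a loss. The winning arm may be worth almost nothing, while a rejected arm is very valuable in the environments that were outvoted. Moreover, with many agents there need not be any environment that supports all the votes at once.

We show that under diminishing returns the total loss is nevertheless bounded, for three reasons. *(1) Local budgets:* in an environment that supports the winner, no arm adds more than the winner's own contribution. *(2) Outvoted value is often covered:* if a rejected arm can add much more than this, then later agents must supply that value in the supporting environments. *(3) Coverage has a cost:* what those later agents can supply is limited by their own votes. The third step is recursive, and the main task is to show that the losses do not compound.

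Our main contributions are the following.

**1. The Exact Price of Majority:** For coverage welfare and vote share $\alpha\in(0,1)$, the worst-case ratio of optimal to achieved welfare is
$$2+\frac{1+\sqrt{1-\alpha^2}}{\alpha}$$
(Theorems 3.3 and 4.2). The upper bound holds for every common test distribution, including any finite list of environments. It is tight when the agents rotate through their arms in lockstep.

**2. All Submodular Systems:** For monotone submodular welfare the ratio is at most $2+(1+\sqrt{1-\alpha})^2/\alpha$, which is below $7.83$ for a simple majority (Theorem 3.4).

**3. Independent Testing Is Safer:** Under the uniform distribution used in the conditions of [12], the price of a simple majority for coverage welfare lies between $4.88$ and $5.26$. This is strictly below $4+\sqrt3\approx5.73$ (Theorems 3.3 and 4.3).

**4. A Certificate from Bandit Feedback:** The vote counts observed during exploration certify the quality of the outcome, with no majority condition assumed in advance (Corollary 3.5).

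### 1.1 Related Work

**Majority-Based Selection.** The majority condition and the sequential voting procedure are due to [12], where regret is measured against the majority outcome. Our results compare that benchmark with the optimum. Kim, Kim and Song [5] study how a single decision maker can identify the alternative that is most often best under an uncertain input. In social choice, the welfare lost by using ordinal information is called distortion [9]. For voters with normalized utilities, the distortion of one plurality vote grows quadratically with the number of alternatives [3]. Here the voters are environments, there are $m$ dependent votes, and utilities are not normalized.

**Best Responses in Submodular Systems.** Greedy selection with later agents switched off loses a factor of at most 2 [4], as do Nash equilibria of valid utility games with monotone welfare [13]. A centralized algorithm with value queries achieves $e/(e-1)$ [2]. The closest result to ours is that of Mirrokni and Vetta [8], who show that one round of best responses from an arbitrary state loses a factor of at most 3 in basic-utility games. This corresponds to a single test environment, and all our bounds tend to 3 as $\alpha\to1$.

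Later work treats incentive conditions that hold in expectation [10], utility design for short best-response walks [6], and responses that are best up to an additive error [11]. These analyses control how far a chosen arm falls short of a best response. A majority winner can fall short by an arbitrarily large factor, even in expectation. To our knowledge, no constant bound for the majority outcome was previously known for any $\alpha<1$.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. For a set function $f$, let $f(A\mid B)=f(A\cup B)-f(B)$. Arm $b$ of agent $i$ is identified with the pair $(i,b)$. Thus a collective arm $a\in[k]^m$ and its parts $a_{<i}$, $a_{>i}$, $a_{-i}$ are subsets of $[m]\times[k]$. We omit braces around singletons.

## 2 PROBLEM FORMULATION

### 2.1 Systems with Diminishing Returns

There are $m$ agents with $k$ arms each. Under the collective arm $a$, agent $i$ has mean reward $\mu_i(a)$. Welfare is given by a function $f$ on subsets of $[m]\times[k]$ with $f(\emptyset)=0$, and $\mathrm{OPT}=\max_{a\in[k]^m}f(a)$.

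The function $f$ is *monotone submodular* if $f(A\mid B)\ge f(A\mid B')\ge0$ for all $A$ and all $B\subseteq B'$. It is a *coverage function* if there are a finite set $U$ of items with weights $w_e\ge0$, and sets $C(i,b)\subseteq U$, such that
$$f(A)=\sum_{e\in C(A)}w_e,\qquad C(A)=\bigcup_{(i,b)\in A}C(i,b).$$
Coverage functions are monotone submodular. They form a closed convex cone, generated by the finitely many functions $A\mapsto\mathbb 1\{A\cap J\neq\emptyset\}$.

We assume the following throughout.

**Condition 1 (Aligned Rewards).** *For each agent $i$ there is a function $\phi_i$ such that $\mu_i(a)=f(a)-\phi_i(a_{-i})$ for all $a$.*

This includes marginal-contribution rewards. It also includes a common reward, in which case maximizing $f$ is the sum-reward objective of [12].

**Remark 1 (Wireless Examples).** Consider an uplink with parallel channels, where arm $b$ of user $i$ produces a possibly random received SNR $q_{i,b,c}$ on channel $c$. The sum rate under joint decoding is
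$$f(A)=\sum_c\mathbb E\ln\Big(1+\sum_{(i,b)\in A}q_{i,b,c}\Big).$$
User $i$'s own rate, treating interference as noise, is $f(a)-f(a_{-i})$, so Condition 1 holds. This potential structure is well known [7].

This $f$ is a coverage function. Indeed, $\ln(1+x)=\int_0^\infty(1-e^{-tx})e^{-t}\,dt/t$, and $1-\exp(-t\sum q)$ is the probability of a union of independent events with probabilities $1-e^{-tq}$. The best-server throughput $\sum_u\max_{(i,b)\in A}r_{u,i,b}$ of a set of beams is also a coverage function. The multi-antenna sum rate $\ln\det(I+\sum_{(i,b)\in A}Q_{i,b})$, with $Q_{i,b}\succeq0$, is monotone submodular.

### 2.2 Majority Outcomes and Their Price

Environments are generated by a *test distribution* $\nu$ on $[k]^m$. Let $X\sim\nu$ and $0<\alpha<1$.

**Condition 2 (Majority Outcome).** *A collective arm $a$ is an $\alpha$-majority outcome with slack $\eta\ge0$ if, for every $i$, the event*
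$$\mathcal W_i=\big\{\mu_i(a_{<i},a_i,X_{>i})\ge\mu_i(a_{<i},b,X_{>i})-\eta\ \text{ for all }b\in[k]\big\}$$
*has probability at least $\alpha$. Unless stated otherwise, $\eta=0$.*

For uniform $\nu$ and $\alpha=(1+\gamma)/2$, this is the $m$-agent form of Conditions 2 and 3 of [12] with the optimality clause deleted. We allow $\alpha\le1/2$ so as to cover plurality winners too.

The *price of majority* is the supremum of $\mathrm{OPT}/f(a)$ over all $m$ and $k$, all systems with $\mathrm{OPT}>0$, and all $\alpha$-majority outcomes $a$. We write:

- $\rho_{\rm cov}(\alpha)$ for coverage $f$ and arbitrary $\nu$;
- $\rho_{\rm unif}(\alpha)$ for coverage $f$ and uniform $\nu$;
- $\rho_{\rm sub}(\alpha)$ for monotone submodular $f$ and arbitrary $\nu$.

**Remark 2 (Why These Hypotheses).** Without diminishing returns the price is infinite. Take two agents with the common reward
$$\tau\mathbb 1\{a_1=1\}+\tau\mathbb 1\{a_2=1\}+\mathbb 1\{a=(k,k)\}.$$
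Under uniform $\nu$, the pair $(1,1)$ is a $(1-1/k)$-majority outcome. Its welfare is $2\tau$, while $\mathrm{OPT}\ge1$.

The test distribution must also be common to all agents. Take $m=k+1$, and let arm $j$ of the last agent cover item $j$, of weight 1. For $i\le k$, let arm 1 of agent $i$ cover a private item of weight $\tau$, and let its other arms cover item $i$. If agent $i$ is tested only where the last agent plays $i$, then arm 1 wins unanimously. The outcome has welfare $1+k\tau$, while $\mathrm{OPT}\ge k$.

## 3 WELFARE GUARANTEES AND ANALYSIS

Fix an $\alpha$-majority outcome $a$ with slack $\eta$, and an optimal collective arm $o$. All our guarantees have the form
$$\mathrm{OPT}\le(2+\kappa)f(a)+(1+\kappa)m\eta.\tag{1}$$

### 3.1 Building Block: Local Budgets

Define the residual welfare and the budgets by
$$h(A)=f(A\mid a),\qquad g_i=f(a_i\mid a_{<i})+\eta,\qquad G=\sum_ig_i=f(a)+m\eta.$$
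If $f$ is monotone submodular, so is $h$. If $f$ is a coverage function, then $h$ is obtained by deleting the items in $C(a)$. The first step is the usual greedy comparison [4, 8], restricted to the supporting environments.

**Lemma 3.1.** *Let $f$ be monotone submodular. On $\mathcal W_i$, every arm $b$ of agent $i$ satisfies $h(b\mid X_{>i})\le g_i$. Furthermore, (1) holds whenever $h(o)\le(1+\kappa)G$.*

*Proof.* On $\mathcal W_i$,
$$f(b\mid a\cup X_{>i})\le f(b\mid a_{<i}\cup X_{>i})\le f(a_i\mid a_{<i}\cup X_{>i})+\eta\le g_i.$$
The outer inequalities are diminishing returns, and the middle one uses Condition 1. The second claim follows from $f(o)\le f(o\cup a)=f(a)+h(o)$. □

### 3.2 Coverage Systems

In this subsection, sums range over the items not covered by $a$. For $0\le i\le m$, let
$$p_i(e)=\mathbb P\big(e\in C(X_{>i})\big),$$
so that $0=p_m(e)\le\dots\le p_0(e)$. The next lemma shows that an arm cannot contain much weight that later agents rarely cover. It then reduces the problem to controlling a concave potential of the $p_i$.

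**Lemma 3.2.** *Let $f$ be a coverage function.*

*(a) Every arm $b$ of agent $i$ satisfies*
$$\sum_{e\in C(b)}w_e\big(1-p_i(e)/\alpha\big)_+\le g_i.$$

*(b) Let $\psi$ be concave, nondecreasing and continuously differentiable on $[0,1]$, with $\psi(0)=0<\psi(\alpha)$. Suppose that for every $i$,*
$$Z_i:=\sum_ew_e\,\psi'(p_i(e))\,\big(p_{i-1}(e)-p_i(e)\big)\le c\,g_i.$$
*Then (1) holds with $\kappa=c/\psi(\alpha)$.*

*Proof.* (a) Let $\alpha_i=\mathbb P(\mathcal W_i)\ge\alpha$. By Lemma 3.1,
$$\alpha_ig_i\ge\mathbb E\big[\mathbb 1_{\mathcal W_i}h(b\mid X_{>i})\big]=\sum_{e\in C(b)}w_e\,\mathbb P\big(\mathcal W_i,\ e\notin C(X_{>i})\big)\ge\sum_{e\in C(b)}w_e\big(\alpha_i-p_i(e)\big)_+.$$
Divide by $\alpha_i$ and use $\alpha_i\ge\alpha$.

(b) Concavity gives $\psi(p_{i-1})-\psi(p_i)\le\psi'(p_i)(p_{i-1}-p_i)$. Multiplying by $w_e$ and summing over $e$ and $i$ yields
$$\sum_ew_e\,\psi(p_0(e))\le cG.$$
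Concavity and monotonicity also give $\min(1,p/\alpha)\le\psi(p)/\psi(\alpha)$. Hence for every $i$ and $e$,
$$1=\big(1-p_i(e)/\alpha\big)_++\min\big(1,p_i(e)/\alpha\big)\le\big(1-p_i(e)/\alpha\big)_++\frac{\psi(p_0(e))}{\psi(\alpha)}.$$
For each $e\in C(o)$, apply this with an index $i$ such that $e\in C(o_i)$, and sum with weights $w_e$. By (a), $h(o)\le G+cG/\psi(\alpha)$. Lemma 3.1 completes the proof. □

**Theorem 3.3.** *Let $f$ be a coverage function.*

*(a) For every test distribution, (1) holds with*
$$\kappa_{\rm cov}(\alpha)=\frac{1+\sqrt{1-\alpha^2}}{\alpha}.$$

*(b) If $X_1,\dots,X_m$ are independent, (1) holds with*
$$\kappa_{\rm ind}(\alpha)=\frac{\alpha}{\alpha-(1-\alpha)\Lambda},\qquad\Lambda=\ln\frac1{1-\alpha}.$$

*Proof.* (a) For $\theta\ge1$, define $\psi$ by $\psi(0)=0$ and
$$\psi'(p)=\min\{1,\ \theta(1-p/\alpha)_+\}.$$
Then $\psi$ has the shape required by Lemma 3.2(b), and $\psi(\alpha)=\alpha\big(1-\frac1{2\theta}\big)$. Since $p_{i-1}(e)-p_i(e)$ is the probability that $e\in C(X_i)\setminus C(X_{>i})$,
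$$Z_i=\mathbb E\sum_{e\in C(X_i)\setminus C(X_{>i})}w_e\,\psi'(p_i(e)).$$
On $\mathcal W_i$, the inner sum is at most $h(X_i\mid X_{>i})\le g_i$, because $\psi'\le1$. In every environment it is at most $\theta g_i$, by Lemma 3.2(a). Both bounds hold for every arm of agent $i$, so dependence between $X_i$ and $X_{>i}$ does not matter. As $\theta\ge1$, we may take $c=\alpha+(1-\alpha)\theta$.

Writing $\theta=(1+y)/2$ gives
$$\frac{c}{\psi(\alpha)}=\frac1{2\alpha}\Big(2+(1-\alpha)y+\frac{1+\alpha}{y}\Big).$$
At $y=\sqrt{(1+\alpha)/(1-\alpha)}\ge1$, this equals $\kappa_{\rm cov}(\alpha)$.

(b) Take $\psi(0)=0$, with $\psi'(p)=(1-p/\alpha)/(1-p)$ for $p\le\alpha$ and $\psi'(p)=0$ for $p>\alpha$. This derivative is continuous, nonnegative and nonincreasing. By independence,
$$p_{i-1}(e)-p_i(e)=(1-p_i(e))\,\mathbb P(e\in C(X_i)).$$
Lemma 3.2(a) therefore gives
$$Z_i=\mathbb E\sum_{e\in C(X_i)}w_e\big(1-p_i(e)/\alpha\big)_+\le g_i.$$
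So we may take $c=1$. Finally,
$$\psi(\alpha)=\frac1\alpha\int_0^\alpha\frac{\alpha-p}{1-p}\,dp=\frac{\alpha-(1-\alpha)\Lambda}{\alpha}.\qquad\square$$

### 3.3 Generalization to Submodular Systems

A general submodular function has no items whose coverage probabilities we could track. Instead we build a fixed reference set of arms, and track how much a random environment adds to it. The set is built by thresholding marginal values, a standard device in submodular optimization (see, e.g., [1]). It is used only in the proof.

**Theorem 3.4.** *For every monotone submodular $f$ and every test distribution, (1) holds with*
$$\kappa_{\rm sub}(\alpha)=\frac{(1+\sqrt{1-\alpha})^2}{\alpha}.$$

*Proof.* Fix $\theta>1$. For $i=m,m-1,\dots,1$, construct a set $R_i$ of arms of agent $i$ as follows, writing $R_{>i}=\bigcup_{j>i}R_j$. Start with $R_i=\{o_i\}$. While some arm $b$ of agent $i$ has $h(b\mid R_{>i}\cup R_i)>\theta g_i$, add it to $R_i$.

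Let $n_i$ be the number of arms added, and put
$$v_i=h(o_i\mid R_{>i}),\qquad u_i=h(R_i\mid R_{>i})-v_i,\qquad y_i=u_i+(v_i-g_i)_+.$$
By construction $n_ig_i\le u_i/\theta$. Also,
$$h(o)\le h(R_{>0})=\sum_i(u_i+v_i)\le G+\sum_iy_i.\tag{2}$$

Consider the random variables $D_i=h(X_{>i}\mid R_{>i})$. They satisfy $D_m=0$, $D_0\ge0$, and
$$D_{i-1}-D_i=h(R_i\cup X_i\mid R_{>i}\cup X_{>i})-u_i-v_i.\tag{3}$$
We bound (3) in two ways.

First, in every environment, diminishing returns allows us to drop $X_{>i}$ from the conditioning set. The stopping rule for $R_i$ then gives
$$D_{i-1}-D_i\le h(X_i\mid R_{>i}\cup R_i)\le\theta g_i.$$

Second, on $\mathcal W_i$, each arm of agent $i$ has marginal value at most $g_i$ given $R_{>i}\cup X_{>i}$, by Lemma 3.1. The marginal value of $o_i$ is also at most $v_i$. By subadditivity, the first term in (3) is at most $\min(v_i,g_i)+n_ig_i+g_i$. Hence, on $\mathcal W_i$,
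$$D_{i-1}-D_i\le g_i-(v_i-g_i)_+-(1-1/\theta)u_i\le g_i-(1-1/\theta)y_i.$$

The second bound is no larger than the first, and it applies with probability at least $\alpha$. Taking expectations and summing over $i$,
$$0\le\mathbb E D_0\le\big(\alpha+(1-\alpha)\theta\big)G-\alpha(1-1/\theta)\sum_iy_i.$$
Choose $\theta=1+1/\sqrt{1-\alpha}$. Then $\alpha+(1-\alpha)\theta$ and $(1-1/\theta)^{-1}$ both equal $1+\sqrt{1-\alpha}$, so $\sum_iy_i\le\kappa_{\rm sub}(\alpha)G$. Now apply (2) and Lemma 3.1. □

Letting $\alpha\uparrow1$ shows that both theorems hold for $\alpha=1$ with $\kappa=1$.

### 3.4 A Certificate from Bandit Feedback

Because the test distribution is arbitrary, we can take it to be uniform on the environments that were actually tried. Algorithm 1 is the exploration phase of [12] with two changes: all stages use one list of environments, and fixed sample sizes replace Track-and-Stop. Each agent observes its own mean reward plus zero-mean 1-sub-Gaussian noise, independent across rounds.

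**Algorithm 1** Sequential Voting on a Common List

1. Fix any list $x^1,\dots,x^s\in[k]^m$. Each agent stores only its own coordinates.
2. For $i=1,\dots,m$:
   - For each $\ell\in[s]$ and $b\in[k]$, play $(a_{<i},b,x^\ell_{>i})$ for $n_0=\lceil8\eta^{-2}\ln(2mks/\delta)\rceil$ rounds.
   - For each $\ell$, agent $i$ gives one vote to an arm with the largest empirical mean.
   - Agent $i$ fixes an arm $a_i$ with the most votes, and records its vote share $\hat\alpha_i$.
3. Output $a$ and $\hat\alpha=\min_i\hat\alpha_i$.

**Corollary 3.5.** *Let $\eta>0$ and $\delta\in(0,1)$. Algorithm 1 takes $mksn_0$ rounds. With probability at least $1-\delta$, its output satisfies (1) with $\kappa=\kappa_{\rm cov}(\hat\alpha)$ if $f$ is a coverage function, and with $\kappa=\kappa_{\rm sub}(\hat\alpha)$ if $f$ is monotone submodular.*

*Proof.* Conditionally on the earlier stages, each of the $mks$ empirical means errs by more than $\eta/2$ with probability at most $2e^{-n_0\eta^2/8}\le\delta/(mks)$. If none does, every vote goes to an arm within $\eta$ of the best. Then $a$ is an $\hat\alpha$-majority outcome with slack $\eta$ for the uniform distribution on the list. Theorems 3.3(a) and 3.4 are deterministic statements, so they apply to the realized $a$ and $\hat\alpha$. □

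The list need not be representative of the $k^m$ collective arms. Also, $\hat\alpha\ge1/\min(k,s)$ always holds, so there is a guarantee even when no majority emerges.

## 4 WORST-CASE PERFORMANCE EVALUATION

We now construct coverage systems with a common reward in which the majority outcome is poor. In all of them the winning arm is *strictly* best in a share $\alpha$ of the environments, so tie-breaking plays no role.

### 4.1 A Common Template

Let $k=N+2$, and call arms $1,\dots,N$ *ordinary*. A *template* consists of items of total weight $H$ and an ordered list of agents of two types.

- A *worker* has a budget $g_i\ge0$, and its ordinary arms cover sets of items.
- A *collector* has budget $g_i=0$ and a *target* set of items. Its ordinary arms cover nothing. Every item belongs to some target.

An environment is *quiet* for a worker if each of its ordinary arms adds weight at most $g_i$ to the ordinary arms played by later agents. It is quiet for a collector if the ordinary arms played by later agents cover its target. Let $G=\sum_ig_i$.

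We complete the template by defining the two remaining arms of each agent. Fix $\tau>0$.

- The *safe* arm of agent $i$ covers a new item of weight $g_i+\tau$.
- The *bold* arm of a worker covers another new item, of weight $g_i$. The bold arm of a collector covers its target.

Finally, append a last agent whose ordinary arms cover nothing. Its safe arm covers a new item of weight $\tau$, and its bold arm covers the safe items of all the other agents.

**Lemma 4.1.** *Suppose that $G>0$, and that for each agent of the template, with probability at least $\alpha$, the environment is quiet and the last agent does not play bold. Then the all-safe collective arm $a$ is an $\alpha$-majority outcome, and*
$$\liminf_{\tau\to0}\ \mathrm{OPT}/f(a)\ge2+H/G.$$

*Proof.* In such an environment, with the earlier agents playing safe, agent $i$'s safe arm adds $g_i+\tau$ and every other arm adds at most $g_i$. For the last agent, the safe arm adds $\tau$ and all other arms add nothing. So $a$ is an $\alpha$-majority outcome, and $f(a)=G+m\tau$.

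The all-bold collective arm covers the template's items, the workers' bold items, and the safe items of the template's agents. Its welfare is at least $H+2G$. □

### 4.2 Lockstep Rotation

Under *lockstep rotation*, $X=(\omega,\dots,\omega)$ with $\omega$ uniform on $[k]$. This is the test distribution obtained when all agents cycle through their arms together.

**Theorem 4.2.** *For every $\alpha\in(0,1)$,*
$$\rho_{\rm cov}(\alpha)=2+\frac{1+\sqrt{1-\alpha^2}}{\alpha},$$
*and this value is approached under lockstep rotation.*

*Proof.* The upper bound is Theorem 3.3(a). The idea for the lower bound is that each item becomes covered in one more environment at each of $n$ steps, after which a collector can be outvoted on it. The early steps use the environments that support a worker's vote. The late steps use the outvoted environments, where an item that is already widely covered takes up little budget. Staggered batches of items keep both kinds of environment in use at once.

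**Construction.** Take $N$ large enough that $n=\lceil\alpha k\rceil<N$. Fix integers $r\in[n]$ and $K\ge1$, and put $M=\binom Nn$. An item is a tuple
$$(\ell;\ \omega_1,\dots,\omega_n;\ S_1,\dots,S_n),\qquad\ell\in[K].$$
Within each batch $\ell$, its weight is its probability in the following experiment. Draw distinct $\omega_1,\dots,\omega_n\in[N]$ uniformly. Given these, draw $n$-element sets $S_j\subseteq[N]$ independently:

- for $j\le r$, $S_j$ is uniform among the sets containing $\omega_j$;
- for $j>r$, $S_j$ is uniform among the sets containing $\omega_1,\dots,\omega_{j-1}$ but not $\omega_j$.

Each batch has weight 1, so $H=K$.

There is a worker $(t,S)$ for every $t\in[K+n-1]$ and every $n$-element set $S\subseteq[N]$. The item above is covered by arm $\omega_j$ of worker $(\ell+j-1,S_j)$ for each $j\in[n]$, and by no other ordinary arm. There is also a collector for each $S$, whose target consists of the items with $\{\omega_1,\dots,\omega_n\}=S$. The collectors come first, followed by the workers in decreasing order of $t$. Every worker has budget
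$$g=\frac1M\max\left\{\frac rn,\ \frac{(n-r)(n-r+1)}{2n(N-n)}\right\}.$$

**Verification.** We claim that every environment $\omega'\in S$ is quiet for collector $S$ and for each worker $(t,S)$.

For the collector, each target item has $\omega_j=\omega'$ for some $j$, and is therefore covered by a worker playing $\omega'$.

Now consider arm $\omega\in[N]$ of worker $(t,S)$. For each $j$, it covers the items with $(\omega_j,S_j)=(\omega,S)$ in the single batch $\ell=t-j+1$, if that batch exists. We use the invariance of the experiment under permutations of $[N]$.

If $\omega\in S$, only indices $j\le r$ contribute. For these, $(\omega_j,S_j)$ is uniform on $nM$ pairs. The arm thus has total weight at most $r/(nM)\le g$.

If $\omega\notin S$, only indices $j>r$ contribute. For these, $(\omega_j,S_j)$ is uniform on $(N-n)M$ pairs. Given the pair, $\{\omega_1,\dots,\omega_{j-1}\}$ is a uniform $(j-1)$-element subset of $S$, so it contains $\omega'$ with probability $(j-1)/n$. When it does, the item is covered by arm $\omega'$ of a worker with smaller $t$, who comes later in the order. The arm therefore adds at most
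$$\frac1{(N-n)M}\sum_{j=r+1}^n\Big(1-\frac{j-1}n\Big)=\frac{(n-r)(n-r+1)}{2n(N-n)M}\le g.$$

This proves the claim. The environments $\omega'\in S$ have total probability $n/k\ge\alpha$, and in each of them the last agent plays an ordinary arm. So Lemma 4.1 applies.

**Resulting ratio.** We have $G=(K+n-1)Mg$, so $G/H\to Mg$ as $K\to\infty$. Let $z=1/\kappa_{\rm cov}(\alpha)\in(0,1)$ and $r=\lceil zn\rceil$. As $N\to\infty$,
$$Mg\to\max\left\{z,\ \frac{\alpha(1-z)^2}{2(1-\alpha)}\right\}.$$
The number $z=\alpha/(1+\sqrt{1-\alpha^2})$ solves $\alpha z^2-2z+\alpha=0$. Hence $\alpha(1-z)^2=2(1-\alpha)z$, and both terms equal $z$. Lemma 4.1 gives $\rho_{\rm cov}(\alpha)\ge2+1/z$. □

### 4.3 Uniform Testing

**Theorem 4.3.** *For every $\alpha\in(0,1)$, with $\Lambda=\ln\frac1{1-\alpha}$,*
$$2+\max\Big\{\frac1\alpha,\ \frac2\Lambda\Big\}\ \le\ \rho_{\rm unif}(\alpha)\ \le\ 2+\frac{\alpha}{\alpha-(1-\alpha)\Lambda}.$$

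*Proof.* The upper bound is Theorem 3.3(b).

**Construction.** Fix $\beta\in(\alpha,1)$ and $n\ge1$. For $j\in[n]$, put $c_j=1-(1-\beta)^{1/j}$ and $d_j=\lceil c_jk\rceil$, so that $d_1\ge\dots\ge d_n$. Take $N$ large enough that $d_1\le N$ and $\beta(1-1/k)\ge\alpha$.

The items are the $n$-tuples $(\pi_1,\dots,\pi_n)$ of permutations of $[N]$, with equal weights summing to $H=1$. Let $P_{j,l}$ be the set of the first $d_j$ entries of $\pi_l$. For $0\le j\le n$, the *level-$j$ label* of an item is
$$L_j=(P_{j',l})_{1\le l\le j'\le j}.$$
The label $L_0$ is empty, and $L_j$ determines all lower labels.

There is one agent $(j,L)$ for each level $j$ and each possible value $L$ of $L_j$. Agents are ordered by decreasing level. For $j<n$, agent $(j,L)$ is a worker whose arm $\omega\in[N]$ covers the items with $L_j=L$ and $\omega\in P_{n,j+1}$. Agent $(n,L)$ is a collector with target $\{L_n=L\}$.

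**Verification.** Give the single level-0 worker the budget $d_n/N$, which makes every environment quiet for it.

For an agent $(j,L)$ with $j\ge1$, consider the event that, for some $l\in[j]$, the later worker $(l-1,L_{l-1})$ plays an arm $\omega'\in P_{j,l}$. These $j$ workers and sets are determined by $L$. The event has probability $1-(1-d_j/k)^j\ge\beta$. The last agent independently avoids its bold arm with probability $1-1/k$, so both happen with probability at least $\alpha$.

Fix an environment in this event, together with such an $l$ and $\omega'$. Among items with label $L$, the set $P_{n,l}$ is a uniform $d_n$-element subset of $P_{j,l}$. The arm $\omega'$ therefore covers a fraction $d_n/d_j$ of these items.

If $j=n$, the whole target is covered. If $j<n$, then $\pi_{j+1}$ is independent of $\pi_1,\dots,\pi_j$, so each ordinary arm of worker $(j,L)$ adds at most
$$w(L)\,\frac{d_n}{N}\Big(1-\frac{d_n}{d_j}\Big),$$
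where $w(L)$ is the total weight of the items with label $L$. We take this as the worker's budget, and Lemma 4.1 applies.

**Resulting ratio.** The weights $w(L)$ sum to 1 at each level, so
$$G=\frac{d_n}N\Big(n-\sum_{j=1}^{n-1}\frac{d_n}{d_j}\Big).$$
Let $N\to\infty$ and then $\beta\downarrow\alpha$. Then $G$ tends to
$$G_n=nc_n-c_n^2\sum_{j=1}^{n-1}\frac1{c_j},\qquad\text{where now }c_j=1-e^{-\Lambda/j}.$$
For $n=1$ this equals $\alpha$. Since $c_j\le\Lambda/j$ and $nc_n\to\Lambda$,
$$G_n\le nc_n-\frac{c_n^2\,n(n-1)}{2\Lambda}\longrightarrow\frac\Lambda2.$$
Lemma 4.1 gives both lower bounds. □

### 4.4 Comparison of the Bounds

Table 1 evaluates the formulas above.

**Table 1: The price of majority. Intervals are rounded outward.**

| Vote share $\alpha$ | $\rho_{\rm unif}$ | $\rho_{\rm cov}$ (exact, rounded) | Upper bound on $\rho_{\rm sub}$ |
|---|---|---|---|
| 0.10 | [20.98, 21.33] | 21.95 | 39.98 |
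| 0.25 | [8.95, 9.31] | 9.87 | 15.93 |
| **0.50** | **[4.88, 5.26]** | **5.73** | **7.83** |
| 0.75 | [3.44, 3.86] | 4.22 | 5.00 |
| 0.90 | [3.11, 3.35] | 3.60 | 3.93 |

Since $\rho_{\rm unif}\le\rho_{\rm cov}\le\rho_{\rm sub}$, all three prices are $\Theta(1/\alpha)$ and tend to 3 as $\alpha\to1$. Both coverage prices are $2/\alpha+O(1)$ as $\alpha\to0$. They behave differently near unanimity. With $\alpha=1-\varepsilon$, lockstep rotation has price $3+\sqrt{2\varepsilon}+O(\varepsilon)$, whereas uniform testing has price $3+O(\varepsilon\ln(1/\varepsilon))$.

**Remark 3 (Voting versus Averaging).** Suppose that the $X_i$ are independent, and that each agent maximizes its *mean* reward over environments instead of voting. The marginal bound of Lemma 3.1 then holds in expectation, and the argument of [8] gives
$$h(o)\le\mathbb E\,h(o\cup X)\le\sum_i\mathbb E\big[h(o_i\mid X_{>i})+h(X_i\mid X_{>i})\big]\le2G.$$
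So averaging loses a factor of at most 3, and by Theorem 4.3 voting has a strictly larger worst case for every $\alpha<1$. On the other hand, averaging can miss the majority outcome in systems where that outcome is optimal.

## 5 CONCLUSION

We studied what the majority condition guarantees once its optimality clause is removed. With aligned rewards and diminishing returns, any constant vote share secures a constant fraction of the optimal welfare, and the agents can certify this fraction from their own votes. For coverage welfare the price of majority is exactly $2+(1+\sqrt{1-\alpha^2})/\alpha$. For general submodular welfare, and for uniform testing, we determined the order of the price and its limit at unanimity. The exact constants in these two cases remain open.
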